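# Convex Stochastic Dimension Losses: How Many Directions Does an Unbiased PINN Residual Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized spatial derivatives make physics-informed neural networks (PINNs) affordable in high dimension, but the square of a randomized residual is biased. The usual remedy multiplies two independent residuals, and the product is neither nonnegative nor convex. We ask when this sacrifice is necessary. For the Poisson equation on the torus, or on a smooth mean-convex domain with zero Dirichlet data, it is not. One Gaussian direction, a rescaled source and a boundary term give a nonnegative convex loss that is unbiased up to a constant. For a homogeneous constant-coefficient operator on the torus, a convex unbiased single-point loss using top-order derivatives in $b$ dimensions exists exactly when the squared symbol is a sum of squares of forms in $b$ linear variables. At order two, the least $b$ is $1$ for semidefinite symbols and the rank for indefinite ones. Below the rank, no unbiased single-point loss for an indefinite symbol is bounded below, and every quadratic one makes constant-step zeroth-order training mean-square unstable on some normalized linear trial space. At order four, symbols arbitrarily close to the biharmonic symbol can require $b$ proportional to the dimension.

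## 1. Introduction

PINNs approximate the solution of a partial differential equation (PDE) by minimizing its squared residual [2]. In high dimension, most of the cost lies in the spatial derivatives. Stochastic Dimension Gradient Descent (SDGD) samples coordinate derivatives [3]. Hutchinson Trace Estimation (HTE) samples directional derivatives [4], and the Stochastic Taylor Derivative Estimator samples Taylor jets [5]. The Stochastic Dimension Zeroth-Order Estimator (SDZE) of Liang and Gao [1] also removes backpropagation, so that the optimizer sees only values of a random scalar loss.

Two such losses are in use. The *same-sample* loss squares one randomized residual. It is nonnegative, but its mean contains the variance of the residual. The *cross-sampled* loss multiplies two independent residuals. It is unbiased, but it can be negative, and for a linear PDE its quadratic part is in general indefinite. This alternative is analyzed in [4, 7], and independent copies are used in [1, 6, 8]. We ask whether a loss can be unbiased and convex at once while sampling only a few dimensions.

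If unbiasedness is demanded at each collocation point, no convex quadratic loss achieves this, even for the Laplacian (Remark 2.2). Training, however, uses only the mean over collocation points, and integration by parts is then available. The answer turns out to depend on the type and the order of the operator.

Our contributions are the following.

- **A single-sample unbiased loss.** For the Poisson equation on the torus or on a smooth mean-convex Dirichlet domain, one direction gives a nonnegative convex loss. The Allen–Cahn and Sine–Gordon equations admit single-sample unbiased losses that are bounded below. This covers the three unit-ball benchmarks of [1] under uniform collocation.
- **An exact criterion.** For homogeneous constant-coefficient operators on the torus, we characterize the sampling dimension of convex unbiased losses by a sum-of-squares condition. We evaluate it for every second-order symbol.
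- **An obstruction from real characteristics.** For the wave operator, an unbiased single-point loss that omits even one dimension cannot be bounded below. If it is quadratic, no constant step size is stable on all normalized linear trial spaces of a certain fixed size.
- **A linear lower bound at order four.** Some uniformly elliptic quartic operators in $d$ variables need sampling dimension $\Omega(d)$, which is the largest possible order.

Section 2 defines residual oracles, and Section 3 constructs the new losses. Section 4 states the results. Section 5 gives examples, and Section 6 concludes. Related work and proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation

Let $\mathcal X$ be the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ or a bounded smooth domain in $\mathbb R^d$. We write $\|\cdot\|$ for the $L^2(\mathcal X)$ norm of a function and for the spectral norm of a matrix. The Frobenius norm is $\|\cdot\|_F$. For a bounded measurable source $f$, the objective is
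$$
\mathcal L(u)=\tfrac12\|\mathcal Nu-f\|^2 .
$$

Except in the two semilinear examples, $\mathcal N$ is linear with constant real coefficients. Its order is $k\ge1$, and its principal part is $P(\partial)$, where $P\neq0$ is a form of degree $k$.

A *trial class* $\mathcal U$ is a linear subspace of $C^k(\overline{\mathcal X})$ containing $C_c^\infty(\mathcal O)$ for some ball $\mathcal O\subset\mathcal X$. Homogeneous boundary conditions may be built into $\mathcal U$.

For a subspace $E\subset\mathbb R^d$, let $\mathcal P_E$ be the space of degree-$k$ forms $q(\xi)$ that depend only on the orthogonal projection of $\xi$ onto $E$. Let $e(P)$ be the least dimension of a subspace $E$ with $P\in\mathcal P_E$. For a quadratic form, $e(P)$ is its rank.

### 2.2. Stochastic residual oracles

Let $J_{x,E}u$ list all derivatives of $u$ at $x$ of order less than $k$, together with all $k$th derivatives along a basis of $E$.

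**Definition 2.1.** An *oracle of sampling dimension $b$* is a jointly measurable random functional
$$
\widetilde\ell_\omega(u)=F_\omega(J_{x,E}u).
$$
The state $\omega$ determines the point $x\in\overline{\mathcal X}$, a subspace $E$ with $\dim E\le b$, and the real function $F_\omega$. Its law may depend on $\mathcal N$ and $f$, but not on $u$. The oracle is

- *unbiased* on $\mathcal U$ if $\widetilde\ell_\omega(u)$ is integrable and $\mathbb E\widetilde\ell_\omega(u)-\mathcal L(u)$ is the same for all $u\in\mathcal U$;
- *convex* if each $F_\omega$ is convex;
- *quadratic* if each $F_\omega$ is a polynomial of degree at most two;
- *bounded below* if $F_\omega\ge-c_\omega$ for an integrable $c_\omega$.

Additive constants cancel in loss differences, so we allow them. Lower-order derivatives are free of charge, which strengthens the lower bounds. For a linear PDE, cross-sampling with $b$ directions per copy is an unbiased quadratic oracle of sampling dimension $2b$.

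**Remark 2.2 (the pointwise barrier).** Suppose that a convex quadratic oracle for $\Delta$ were unbiased conditionally on an interior point $x$. Its quadratic part is positive semidefinite and has mean zero on the jets of harmonic polynomials of degree at most two. It therefore vanishes on these jets almost surely. If $\dim E<d$, they realize every value of $J_{x,E}$. The quadratic part would then be zero, which is impossible.

### 2.3. Zeroth-order updates

SDZE uses the same state in both loss evaluations, a device called common-random-number synchronization in [1]:
$$
\theta_{t+1}=\theta_t-\alpha\,
\frac{\widetilde\ell_{\omega_t}(u_{\theta_t+\epsilon p_t})-\widetilde\ell_{\omega_t}(u_{\theta_t-\epsilon p_t})}{2\epsilon}\,p_t .
\tag{2.1}
$$
With batch size $B$, the loss is an average over $B$ independent states.

Our stability statements concern a linear trial space $u_\theta=\sum_{j=1}^n\theta_j\phi_j$ and directions $p_t=z_tU_t$. Here $z_t$ is standard Gaussian and $U_t$ is uniform on the unit sphere of $\mathbb R^n$. All draws are independent. This is the SDZE direction for an $n\times1$ output layer that is refreshed at every step.

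## 3. Method

### 3.1. The corrected single-sample loss

Draw independent vectors $v_1,\dots,v_b\sim N(0,I_d)$, and set
$$
\widetilde\Delta u=\frac1b\sum_{j=1}^b\partial_{v_j}^2u,\qquad \gamma=1+\frac2b .
$$
Independently, draw $x$ uniformly from $\mathcal X$ and $y$ uniformly from $\partial\mathcal X$. Let $\nu$ be the outer normal, and let $\mathcal H$ be the sum of the principal curvatures, so that $\mathcal H=d-1$ for the unit ball. The domain is *mean-convex* if $\mathcal H\ge0$.

For a function $g$, define
$$
S_\omega(u,g)=\frac{|\mathcal X|}{2\gamma}\bigl(\widetilde\Delta u(x)+\gamma g(x)\bigr)^2
+\frac{|\partial\mathcal X|}{b\gamma}\,\mathcal H(y)\,\bigl(\partial_\nu u(y)\bigr)^2 .
\tag{3.1}
$$
The second term is absent on the torus. The loss for $\Delta u=f$ is
$$
\widetilde\ell_\omega(u)=S_\omega(u,-f).
\tag{3.2}
$$
To obtain a single-point oracle in the sense of Definition 2.1, choose the interior or the boundary contribution by a fair coin and double it.

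The construction rests on the classical identity
$$
\|\Delta u\|^2=\int_{\mathcal X}\|D^2u\|_F^2+\int_{\partial\mathcal X}\mathcal H\,(\partial_\nu u)^2 .
\tag{3.3}
$$
It holds for $u\in C^2(\overline{\mathcal X})$ vanishing on $\partial\mathcal X$ [9, Theorem 3.1.1.1; 10]. On the torus it follows from Parseval's identity. The variance of $\widetilde\Delta u$ is $2\|D^2u\|_F^2/b$, so (3.3) turns the integrated bias into a multiple of $\|\Delta u\|^2$.

### 3.2. Semilinear and polyharmonic residuals

For the Sine–Gordon operator $\Delta u+\sin u$, take $g=\sin u-f$ and
$$
\widetilde\ell_\omega(u)=S_\omega(u,g)-\frac{|\mathcal X|}{b}\,g(x)^2 .
\tag{3.4}
$$
For the Allen–Cahn operator $\Delta u+u-u^3$, take $g=u-f$ and
$$
\widetilde\ell_\omega(u)=S_\omega(u,g)+|\mathcal X|\Bigl[3u^2(\partial_{v_1}u)^2+\tfrac12u^6-u^3g-\tfrac1b g^2\Bigr](x).
\tag{3.5}
$$
For $\Delta^m$ on the torus, take
$$
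\widetilde\ell_\omega(u)=\frac1{2\gamma_m}\Bigl(\frac{\sum_{j}\partial_{v_j}^{2m}u(x)}{b\,(2m-1)!!}-\gamma_mf(x)\Bigr)^2,
\qquad
\gamma_m=1+\frac1b\Bigl(\frac{(4m-1)!!}{((2m-1)!!)^2}-1\Bigr).
\tag{3.6}
$$

### 3.3. Computational realization

**Algorithm 1 (one training step).**

1. Draw the parameter direction $p_t$ as in SDZE.
2. Draw one state $\omega_t=(x,y,v_1,\dots,v_b)$, or a batch of states.
3. Evaluate the corrected loss at $\theta_t\pm\epsilon p_t$ with this state.
4. Apply (2.1).

Each state requires two randomized residual evaluations and, on a domain, two normal derivatives. Cross-sampling requires four residual evaluations.

## 4. Theoretical analysis

We first verify the losses above and then determine which operators admit such losses. The proofs are in Appendix B.

### 4.1. Unbiasedness without a second sample

**Theorem 4.1 (one direction suffices).** Let $b\ge1$, and let $u\in C^2(\overline{\mathcal X})$ vanish on $\partial\mathcal X$. For every $g\in L^2(\mathcal X)$,
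$$
\mathbb E\,S_\omega(u,g)=\tfrac12\|\Delta u+g\|^2+\tfrac1b\|g\|^2 .
\tag{4.1}
$$
The losses (3.2), (3.4) and (3.5) are unbiased on this class. If $\mathcal X$ is the torus or is mean-convex, then (3.2) is nonnegative and convex, and (3.4) and (3.5) are bounded below. On $C^{2m}(\mathbb T^d)$, the loss (3.6) is unbiased, nonnegative and convex.

### 4.2. The sampling dimension of convex oracles

Let $\mathcal C_b$ be the cone of finite sums $\sum_iq_i^2$ with $q_i\in\mathcal P_{E_i}$ and $\dim E_i\le b$. Define
$$
b_*(P)=\min\{b:\ P^2\in\mathcal C_b\}.
$$
Clearly $1\le b_*(P)\le e(P)$.

**Theorem 4.2 (sum-of-squares criterion).** If a convex oracle of sampling dimension $b$ is unbiased on some trial class, then $b\ge b_*(P)$. Conversely, for $\mathcal N=P(\partial)$ there is a convex quadratic oracle of sampling dimension $b_*(P)$ that is unbiased on $C^k(\mathbb T^d)$.

Some symbols are determined by their real characteristics, in the following sense.

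> **(R)** Every form of degree $k$ that vanishes on $\{\xi\in\mathbb R^d:P(\xi)=0\}$ is a scalar multiple of $P$.

An irreducible real polynomial that changes sign divides every polynomial vanishing on its real zero set [13, Theorem 4.5.1]. Thus (R) holds for products of pairwise nonproportional irreducible forms that change sign. In particular, it holds for every indefinite quadratic form.

**Corollary 4.3 (values of the sampling dimension).**

1. If $P$ satisfies (R), then $b_*(P)=e(P)$.
2. If $P=\xi^\top A\xi$ with $A$ symmetric, then $b_*(P)=1$ for semidefinite $A$, and $b_*(P)=\operatorname{rank}A$ otherwise.
3. If $P=|\xi|^{2m}$, then $b_*(P)=1$.
4. If $P=\sum_ja_j(w_j\cdot\xi)^{2m}$ with all $a_j>0$, then $b_*(P)\le2$.

### 4.3. Real characteristics and instability

Under (R), giving up convexity does not restore a lower bound on the loss. The obstruction also appears in the training dynamics.

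**Theorem 4.4 (obstruction from real characteristics).** Suppose that $P$ satisfies (R) and that $1\le b<e(P)$. Let $\mathcal U$ be any trial class.

1. No unbiased oracle of sampling dimension $b$ is bounded below.
2. There is an integer $n$ with the following property. For every $\alpha>0$ and every batch size $B$, there are $\rho>1$ and $\phi_1,\dots,\phi_n\in\mathcal U$ with $\|\phi_j\|_{C^k}\le1$ such that every unbiased quadratic oracle of sampling dimension $b$ gives
$$
\mathbb E\|u_{\theta_t}-u_{\theta_t'}\|^2\ \ge\ \rho^t\sum_{j=1}^n\|\phi_j\|^2>0\qquad(t\ge0).
$$
Here $\theta_t$ and $\theta'_t$ are two runs of (2.1) with the same states and the same directions $p_t=z_tU_t$. Their initial difference is an independent standard Gaussian vector.

**Remark 4.5 (the convex case).** Let $G$ be the Hessian in $\theta$ of a quadratic batch loss, and suppose that $0\preceq G\preceq\beta I$. The difference $h_t=\theta_t-\theta_t'$ then satisfies
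$$
\mathbb E\bigl[|h_{t+1}|^2\mid h_t\bigr]
=|h_t|^2-\frac{2\alpha}{n}h_t^\top\mathbb E[G]h_t+\frac{3\alpha^2}{n}h_t^\top\mathbb E[G^2]h_t
\le|h_t|^2
$$
for $\alpha\le2/(3\beta)$. For the oracle constructed in Theorem 4.2 and $\|\phi_j\|_{C^k}\le1$, the constant $\beta$ depends only on $P$ and $n$. One step size therefore works for all such trial spaces.

### 4.4. Elliptic operators of order four

At order two, every elliptic symbol has sampling dimension one, however anisotropic it is. This fails at order four, even for almost isotropic symbols.

**Theorem 4.6 (linear lower bound for elliptic quartics).** For every $\varrho\in(0,1)$ there is $c>0$ such that, for every $d$, some quartic form $P$ on $\mathbb R^d$ satisfies
$$
(1-\varrho)|\xi|^4\le P(\xi)\le(1+\varrho)|\xi|^4
\qquad\text{and}\qquad b_*(P)\ge cd .
$$

## 5. Worked examples

The examples below are exact calculations. We report no numerical experiments.

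### 5.1. The size of the same-sample bias

On the torus, (4.1) gives
$$
\tfrac12\,\mathbb E\bigl(\widetilde\Delta u(x)-f(x)\bigr)^2=\tfrac\gamma2\|\Delta u-f/\gamma\|^2+\text{const}.
$$
If $u_*$ is the mean-zero solution, the same-sample loss with Gaussian probes is minimized at $u_*/\gamma$. Its relative error is exactly $2/(b+2)$ in every dimension. This is about $11\%$ for $b=16$. Multiplying the source by $\gamma$ removes the error.

### 5.2. The unit ball

Take $u_\theta=\theta(1-|x|^2)$ and $f=-2d$, so that the solution has $\theta=1$. Since $|\partial\mathcal X|=d\,|\mathcal X|$, the loss (3.2) satisfies
$$
\frac{\mathbb E\widetilde\ell_\omega(u_\theta)}{|\mathcal X|}
=\frac{2d^2(\theta-\gamma)^2}{\gamma}+\frac{4d\,\theta^2}{b\gamma}+\frac{4d(d-1)\theta^2}{b\gamma}
=2d^2(\theta-1)^2+\frac{4d^2}{b}.
$$
The three terms in the middle expression come from the mean residual, the probe variance and the boundary. In high dimension, the boundary supplies most of the correction.

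### 5.3. Heat and wave equations

On $\mathbb T^d\times(0,1)$ with $u(\cdot,0)=0$, integration by parts gives
$$
\|u_t-\Delta u-f\|^2=\|u_t-f\|^2+\|\Delta u+f\|^2+\int_{\mathbb T^d}|\nabla u(\cdot,1)|^2-\|f\|^2 .
$$
Apply (4.1) to the second term at each time, and use a Gaussian direction for the third. The heat equation thus has a nonnegative convex unbiased loss that uses one spatial direction.

For $u_{tt}-\Delta u$, the symbol is indefinite of rank $d+1$. By Theorem 4.4, an unbiased oracle that is bounded below needs all $d+1$ space–time dimensions.

## 6. Conclusions

Cross-sampling is unnecessary for the Poisson equation on the torus and on smooth mean-convex Dirichlet domains. A rescaled source and a boundary term remove the bias of the squared randomized residual.

For homogeneous constant-coefficient operators on the torus, the sampling dimension of a convex unbiased loss is the algebraic quantity $b_*(P)$. It equals one for semidefinite quadratic symbols and the rank for indefinite ones. It can be proportional to $d$ for uniformly elliptic quartics.

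Convexity here refers to the function $u$ and does not extend to the weights of a nonlinear network. We do not claim that the new losses have smaller variance at equal cost. The lower bounds concern oracles that use one collocation point per sample.

## Appendix A. Extended related work

### A.1. Randomized residual losses

The closest results are those of Hu, Shi, Karniadakis and Kawaguchi [4] and of Liang and Gao [1]. Both identify the same-sample bias as a pointwise variance and remove it with an independent copy. Theorem 4.1 obtains unbiasedness and nonnegativity together, without that copy.

The Deep Ritz method also gives convex losses, but for an energy in place of the residual [20]. Sliced score matching combines random directions with integration by parts for a different objective [21]. Jacob and Thiery study the existence of nonnegative unbiased estimators built from independent unbiased inputs [19].

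### A.2. Analytic and algebraic tools

Identity (3.3) underlies the Miranda–Talenti inequality. Smears and Süli use it in the design of discontinuous Galerkin methods [11]. The representation of $|\xi|^{2k}$ by even powers of linear forms is Hilbert's identity [12]. Testing integral inequalities with localized plane waves is standard in compensated compactness [15].

The cone $\mathcal C_b$ is a rotation-invariant relative of the cones of bounded factor width [16]. The separating functional for Theorem 4.6 borrows the idea of pseudo-calibration [17]. Random tensors are also a known source of sum-of-squares lower bounds [18]. Here $P^2$ is already a square, and the obstruction concerns the number of variables in each summand.

## Appendix B. Detailed proofs

### B.1. Proof of Theorem 4.1

For a symmetric matrix $M$ and a standard Gaussian vector $v$, the variable $v^\top Mv$ has mean $\operatorname{tr}M$ and variance $2\|M\|_F^2$. Using (3.3) and $\gamma-1=2/b$, we obtain
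$$
\begin{aligned}
\mathbb E S_\omega(u,g)
&=\frac1{2\gamma}\Bigl(\|\Delta u+\gamma g\|^2+\frac2b\int_{\mathcal X}\|D^2u\|_F^2+\frac2b\int_{\partial\mathcal X}\mathcal H(\partial_\nu u)^2\Bigr)\\
&=\frac1{2\gamma}\bigl(\|\Delta u+\gamma g\|^2+(\gamma-1)\|\Delta u\|^2\bigr)\\
&=\frac12\|\Delta u+g\|^2+\frac1b\|g\|^2 .
\end{aligned}
$$
This proves (4.1) and the unbiasedness of (3.2) and (3.4).

For (3.5), integration by parts gives
$$
\tfrac12\|\Delta u+g-u^3\|^2=\tfrac12\|\Delta u+g\|^2+\int_{\mathcal X}\bigl(3u^2|\nabla u|^2+\tfrac12u^6-u^3g\bigr).
$$
Unbiasedness follows because $\mathbb E(\partial_{v_1}u)^2=|\nabla u|^2$.

On the torus, or when $\mathcal H\ge0$, the functional $S_\omega$ is a sum of squares with nonnegative weights. In (3.2) the squared quantities are affine in $u$. In (3.4) the function $g$ is uniformly bounded. In (3.5) the last three terms form a sextic in $u(x)$ with leading coefficient $1/2$ and bounded coefficients. This proves the assertions on convexity and lower bounds.

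Finally, $\mathbb E(v\cdot\xi)^{2r}=(2r-1)!!\,|\xi|^{2r}$. The random symbol in (3.6) therefore has mean $|\xi|^{2m}$ and second moment $\gamma_m|\xi|^{4m}$. By Parseval's identity, the mean of (3.6) is $\mathcal L(u)+\frac12(\gamma_m-1)\|f\|^2$. ∎

### B.2. A comparison lemma for wave packets

Call a form *$b$-local* if it lies in some $\mathcal P_E$ with $\dim E\le b$. The $b$-local forms of unit $L^2$ norm on the sphere form a compact set, because they are the rotations of the unit sphere of a single $\mathcal P_E$. Their squares have integral one over the sphere. Hence $\mathcal C_b$ is the cone over a compact convex set that avoids zero, and so it is closed.

For a finite list $\Xi\subset\mathbb R^d$, put $|q|_\Xi^2=\sum_{\xi\in\Xi}q(\xi)^2$.

**Lemma B.1.** Let $0<\vartheta<1$, and suppose that $|q|_{\Xi_-}\le\vartheta|q|_{\Xi_+}$ for all $b$-local $q$. For each $\lambda\ge1$ there are finite lists $\Phi_\pm\subset C_c^\infty(\mathcal O)$ with the following properties.

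1. Their lengths are independent of $\lambda$, with $|\Phi_-|=2|\Xi_-|$. Their $C^k$ norms are bounded uniformly in $\lambda$.
2. $N_\pm:=\bigl(\sum_{\phi\in\Phi_\pm}\|\mathcal N\phi\|^2\bigr)^{1/2}=|P|_{\Xi_\pm}+O(\lambda^{-1})$.
3. For every $x$ and every $E$ with $\dim E\le b$, the matrices $J_\pm$ with columns $J_{x,E}\phi$, $\phi\in\Phi_\pm$, satisfy $J_-J_-^\top\preceq J_+J_+^\top$.

*Proof.* Choose real $\chi,\chi_1\in C_c^\infty(\mathcal O)$ with $\|\chi\|=1$ and $\chi_1=1$ near $\operatorname{supp}\chi$. Let $\Phi_\pm^0$ consist of the real and imaginary parts of
$$
\psi_\xi=\lambda^{-k}\chi(x)\,e^{i\lambda\xi\cdot x},\qquad\xi\in\Xi_\pm .
$$
Set $\Phi_-=\Phi_-^0$. Form $\Phi_+$ by adding to $\Phi_+^0$ the functions $M\lambda^{-1}\chi_1x^\sigma$ for all multi-indices $|\sigma|\le k$. The constant $M$ is fixed below. Property 1 is immediate.

Let $D=q(\partial)+s(\partial)$, where $q$ is a form of degree $k$ and $\deg s<k$. Write $|D|$ for the Euclidean norm of its coefficients. The Leibniz rule gives, uniformly in $x$,
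$$
D\psi_\xi=\bigl(i^kq(\xi)\chi+O(|D|/\lambda)\bigr)e^{i\lambda\xi\cdot x}.
\tag{B.1}
$$
Taking $D=\mathcal N$ proves property 2, since the added functions contribute $O(\lambda^{-1})$.

Every linear functional of $J_{x,E}u$ has the form $Du(x)$ with $q\in\mathcal P_E$. Property 3 is therefore equivalent to
$$
\sum_{\phi\in\Phi_-}(D\phi(x))^2\le\sum_{\phi\in\Phi_+}(D\phi(x))^2
\tag{B.2}
$$
for all such $D$. The left side vanishes outside $\operatorname{supp}\chi$.

For $x\in\operatorname{supp}\chi$, let $a_\pm=\bigl(\sum_{\phi\in\Phi_\pm^0}(D\phi(x))^2\bigr)^{1/2}$. By (B.1),
$$
a_\pm=|\chi(x)|\,|q|_{\Xi_\pm}+O(|D|/\lambda).
$$
Thus $a_-\le\vartheta a_++C|D|/\lambda$, and the Cauchy–Schwarz inequality yields
$$
a_-^2\le a_+^2+\frac{C^2|D|^2}{(1-\vartheta^2)\lambda^2}.
$$
Polynomials of degree at most $k$ realize every $k$-jet. By compactness, $\sum_{|\sigma|\le k}(Dx^\sigma)^2\ge c_0|D|^2$ on $\operatorname{supp}\chi$ for some $c_0>0$. The choice $M^2=C^2/(c_0(1-\vartheta^2))$ gives (B.2). ∎

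Below, $u_\pm=\sum_{\phi\in\Phi_\pm}\zeta_\phi\phi$, where all coefficients $\zeta_\phi$ are independent standard Gaussians. Then $J_{x,E}u_\pm$ has covariance $J_\pm J_\pm^\top$, and
$$
\mathbb E_\zeta\,\mathcal L(u_\pm)=\tfrac12N_\pm^2+\tfrac12\|f\|^2 .
\tag{B.3}
$$

### B.3. Proof of Theorem 4.2

*Necessity.* Suppose that $P^2\notin\mathcal C_b$. Since $\mathcal C_b$ is closed, some linear functional $\Lambda$ on forms of degree $2k$ is nonnegative on $\mathcal C_b$ and negative at $P^2$.

Point evaluations span the dual space, and positive weights can be absorbed by homogeneity. Hence there are finite lists $\Xi_\pm$ with
$$
\Lambda(Q)=\sum_{\xi\in\Xi_+}Q(\xi)-\sum_{\xi\in\Xi_-}Q(\xi).
$$
It follows that $|q|_{\Xi_-}\le|q|_{\Xi_+}$ for all $b$-local $q$, whereas $|P|_{\Xi_-}>|P|_{\Xi_+}$. Multiply $\Xi_-$ by $\vartheta^{1/k}$, with $\vartheta<1$ close enough to one that the strict inequality survives. Lemma B.1 now applies, and $N_->N_+$ for large $\lambda$.

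Fix $\omega$. By property 3, $J_{x,E}u_+$ has the law of $J_{x,E}u_-$ plus an independent centered Gaussian vector. Jensen's inequality gives
$$
\mathbb E_\zeta\,\widetilde\ell_\omega(u_-)\le\mathbb E_\zeta\,\widetilde\ell_\omega(u_+).
$$
Averaging over $\omega$ and using (B.3) gives $N_-\le N_+$, a contradiction.

It remains to justify the exchange of expectations. Any convex function $F$ on a Euclidean space satisfies $F(\zeta)\ge-M_0(1+2|\zeta|_1)$, where $M_0$ is the maximum of $|F|$ over the origin and the signed coordinate vectors. To see this, write the origin as a convex combination of $\zeta$ and $-\zeta/|\zeta|_1$. For $F(\zeta)=\widetilde\ell_\omega(u_\pm)$, the quantity $M_0$ is integrable in $\omega$. The Fubini–Tonelli theorem therefore applies.

*Sufficiency.* Write $P^2=\sum_iq_i^2$ with $b_*(P)$-local forms $q_i$. Powers of linear forms span all forms, so also $P=\sum_ja_j(w_j\cdot\xi)^k$ for finitely many real $a_j$ and vectors $w_j$. Parseval's identity gives
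$$
\mathcal L(u)-\tfrac12\|f\|^2=\int_{\mathbb T^d}\Bigl(\sum_i\tfrac12\bigl(q_i(\partial)u\bigr)^2-\sum_ja_jf\,\partial_{w_j}^ku\Bigr).
$$
Choose $x$ uniformly, choose one term of the integrand uniformly, and multiply it by the number of terms. This is the required oracle. ∎

### B.4. Proof of Corollary 4.3

If $P^2=\sum_iq_i^2$, then each $q_i$ vanishes on the real zeros of $P$. Under (R), each $q_i$ is a multiple of $P$. This proves part 1 and the indefinite case of part 2.

If $A$ is semidefinite, we may assume that $A\succeq0$. For $v\sim N(0,A)$ we have $P^2=\frac13\mathbb E(v\cdot\xi)^4$, which lies in the closed convex cone $\mathcal C_1$. Part 3 follows in the same way from $\mathbb E(v\cdot\xi)^{4m}=(4m-1)!!\,|\xi|^{4m}$ with $v\sim N(0,I_d)$.

Part 4 follows from
$$
P^2=\sum_{i,j}a_ia_j\bigl[(w_i\cdot\xi)^m(w_j\cdot\xi)^m\bigr]^2 .\qquad∎
$$

### B.5. Proof of Theorem 4.4

By (R), there is a finite list $\Xi_+$ of real zeros of $P$ such that the only degree-$k$ forms vanishing on it are the multiples of $P$. Since $b<e(P)$, no nonzero multiple of $P$ is $b$-local. By compactness, $|q|_{\Xi_+}$ is bounded away from zero on the $b$-local forms of unit norm.

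Let $\Xi_-$ consist of one sufficiently short vector at which $P\ne0$. Lemma B.1 applies with $\vartheta=1/2$. Multiply both lists $\Phi_\pm$ by one constant so that all $C^k$ norms are at most one. With $n=|\Phi_+|$, we have for large $\lambda$
$$
N_+=O(\lambda^{-1}),\qquad N_-\ge c_1>0,\qquad|\Phi_-|=2 .
\tag{B.4}
$$

*Part 1.* After adding $c_\omega$, we may assume that $F_\omega\ge0$. Put $u_0=(u_++u_-)/\sqrt2$. For fixed $\omega$, let $\Sigma_0$ and $\Sigma_+$ be the covariances of $J_{x,E}u_0$ and $J_{x,E}u_+$. Property 3 gives
$$
\tfrac12\Sigma_+\preceq\Sigma_0\preceq\Sigma_+ .
$$
The two Gaussian laws have the same support, of dimension at most $n$. On this support, their density ratio is
$$
\Bigl(\frac{\det\Sigma_+}{\det\Sigma_0}\Bigr)^{1/2}
\exp\Bigl(-\tfrac12y^\top(\Sigma_0^{-1}-\Sigma_+^{-1})y\Bigr)\le2^{n/2}.
$$
Hence $\mathbb E_\zeta\widetilde\ell_\omega(su_0)\le2^{n/2}\,\mathbb E_\zeta\widetilde\ell_\omega(su_+)$ for every $s>0$. Average over $\omega$ by Tonelli's theorem, divide by $s^2$, and let $s\to\infty$. This gives
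$$
\tfrac14(N_+^2+N_-^2)\le2^{n/2}\cdot\tfrac12N_+^2 ,
$$
which contradicts (B.4) for large $\lambda$.

*Part 2.* Use $\Phi_+$ as the list of trial functions. Let $M_\omega$ be the Hessian of $F_\omega$. The Hessian of one sample in $\theta$ is then $G_\omega=J_+^\top M_\omega J_+$.

Taking second differences in the unbiasedness identity shows that $J_\pm^\top M_\omega J_\pm$ is integrable, and that its mean is the Gram matrix of $(\mathcal N\phi)_{\phi\in\Phi_\pm}$. In particular, $\|\mathbb EG_\omega\|\le N_+^2$.

Property 3 gives $J_-=J_+R$ with $\|R\|\le1$, and $R$ has two columns. Therefore
$$
N_-^2=\mathbb E\operatorname{tr}(R^\top G_\omega R)\le2\,\mathbb E\|G_\omega\| .
$$
The batch Hessian $G$ thus satisfies
$$
\mathbb E\|G\|_F^2\ge\frac1B\,\mathbb E\|G_\omega\|_F^2\ge\frac{c_1^4}{4B},
$$
where the second moments may be infinite.

Central differences are exact for quadratics. The difference of the two runs therefore obeys $h_{t+1}=K_th_t$, with independent matrices $K_t=I-\alpha p_tp_t^\top G_t$. For a unit vector $w$ and a symmetric matrix $Q$,
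$$
\mathbb E\,pp^\top=\frac In,\qquad
\mathbb E\bigl[(w\cdot p)^2\,p^\top Qp\bigr]=\frac{3(\operatorname{tr}Q+2w^\top Qw)}{n(n+2)} .
$$
Expanding $|K_t^\top w|^2$ and taking $Q=G_t^2$, we obtain
$$
\mathbb E|K_t^\top w|^2\ \ge\ \rho:=1-\frac{2\alpha}{n}N_+^2+\frac{3\alpha^2c_1^4}{4Bn(n+2)} .
$$
By (B.4), $\rho>1$ for large $\lambda$. This choice of $\lambda$ does not depend on the oracle.

Successive conditioning now gives, for every $w\in\mathbb R^n$,
$$
\mathbb E(w\cdot h_t)^2=\mathbb E\,|K_0^\top\cdots K_{t-1}^\top w|^2\ge\rho^t|w|^2 .
$$
Take $w=(\phi_j(x))_{j\le n}$ and integrate over $x$. ∎

### B.6. Proof of Theorem 4.6

Constants in this proof depend only on $\varrho$. Since $b_*\ge1$, it suffices to treat large $d$. Let $\zeta\sim N(0,I_d)$.

*Step 1: the symbol.* Let
$$
T_0(\xi)=\sum_{i<j<l<r}\varepsilon_{ijlr}\,\xi_i\xi_j\xi_l\xi_r
$$
have independent uniform signs. We identify a quartic form with its symmetric tensor.

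For fixed unit vectors $w_1,\dots,w_4$, the value $T_0[w_1,\dots,w_4]$ is a Rademacher sum whose squared coefficients add up to at most one. By Hoeffding's inequality, its modulus exceeds $5\sqrt d$ with probability at most $2e^{-25d/2}$.

The sphere has a $1/8$-net with at most $17^d$ points, and $2\cdot17^{4d}e^{-25d/2}<1$. The maximum of a 4-linear form over unit vectors is at most twice its maximum modulus over the net. We can therefore fix the signs so that $T=T_0/(10\sqrt d)$ satisfies
$$
|T[w_1,\dots,w_4]|\le1\quad\text{for all unit vectors},\qquad
\tau:=\mathbb E\,T(\zeta)^2=\frac1{100d}\binom d4\asymp d^3 .
\tag{B.5}
$$
Set $P=|\xi|^4+\varrho T$. The two-sided bound on $P$ follows from (B.5).

*Step 2: restrictions of $T$.* Let $T_E$ be the restriction of $T$ to a subspace $E$ with $\dim E\le b$. For $j=1,2,3$, let $T_{E,j}$ be its flattening into a matrix with $j$ row indices. We claim that
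$$
\|T_E\|_F^2\le b^3,\qquad\|T_{E,j}\|\le b .
\tag{B.6}
$$
Inserting three unit vectors into $T_E$ leaves a vector of norm at most one. Summing over three orthonormal basis indices gives the first bound. Fixing one unit vector and summing over two basis indices gives the second bound for $j=1,3$.

For $j=2$, singular value decompositions and (B.5) bound $|T_E[M,M']|$ by the product of the nuclear norms of $M$ and $M'$. This product is at most $b\|M\|_F\|M'\|_F$.

*Step 3: three Gaussian moments.* Let $I_j(A)$ be the Wick polynomial in $\zeta$ associated with the symmetrization of a $j$-tensor $A$. For symmetric tensors, the isometry and product formulas are [14, Section 2.7]
$$
\mathbb E\,I_i(A)I_j(A')=\delta_{ij}\,j!\,\langle A,A'\rangle,
\qquad
I_i(A)I_j(A')=\sum_rr!\binom ir\binom jrI_{i+j-2r}(A\otimes_rA'),
$$
where $\otimes_r$ contracts $r$ pairs of indices. The tensor $T$ vanishes on all diagonals, so $T(\zeta)=I_4(T)$. Put $W=I_8(T\otimes T)$.

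A quartic $q\in\mathcal P_E$ has an expansion $q(\zeta)=\mu_q+I_2(A_2)+I_4(A_4)$, with symmetric tensors $A_2$ and $A_4$ on $E$. Define
$$
V_q=\operatorname{Var}q(\zeta)=2\|A_2\|_F^2+24\|A_4\|_F^2,\qquad
t_q=\mathbb E[qT]=24\langle A_4,T_E\rangle .
$$
We claim that
$$
t_q^2\le24b^3V_q,\qquad
\mathbb E[q^2T]=2\mu_qt_q+O(bV_q),\qquad
\mathbb E[q^2W]=2t_q^2+O(b^2V_q).
\tag{B.7}
$$
The first bound follows from the Cauchy–Schwarz inequality and (B.6).

For the second, the degree-four Wick component of $q^2$ is
$$
I_4\bigl(2\mu_qA_4+A_2\otimes A_2+16\,A_2\otimes_1A_4+72\,A_4\otimes_2A_4\bigr).
$$
The first term contributes $2\mu_qt_q$. Each of the other three tensors has a flattening that is a product of two matrices of Frobenius norm at most $\sqrt{V_q}$. This flattening has nuclear norm at most $V_q$. By (B.6), its pairing with $T_E$ is at most $bV_q$ in modulus.

For the third, only $I_8(A_4\otimes A_4)$ contributes. Its pairing with $W$ is a sum over the $8!$ matchings between the indices of $A_4\otimes A_4$ and those of $T\otimes T$. The $2\cdot24^2$ matchings that keep the factors intact contribute $2t_q^2$. Every other matching contributes $\operatorname{tr}\bigl((A_{4,j}T_{E,j}^\top)^2\bigr)$ for some $j\in\{1,2,3\}$, where $A_{4,j}$ is the corresponding flattening of $A_4$. This is at most $b^2\|A_4\|_F^2$ in modulus. Thus (B.7) holds.

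*Step 4: separation.* For $\delta,\eta>0$, define a linear functional on forms of degree eight by
$$
\Lambda(Q)=\mathbb E\Bigl[Q(\zeta)\Bigl(1-\delta\,T(\zeta)+\tfrac12(\delta^2-\eta)W\Bigr)\Bigr].
$$
By (B.7), every $b$-local quartic $q$ satisfies
$$
\Lambda(q^2)=(\mu_q-\delta t_q)^2+V_q-\eta t_q^2+O\bigl((\delta b+(\delta^2+\eta)b^2)V_q\bigr).
\tag{B.8}
$$

This formula also applies to $q=P$, with $b=d$. Sign symmetry gives $\mathbb E[|\zeta|^4T(\zeta)]=0$, and hence
$$
\mu_P=d(d+2),\qquad t_P=\varrho\tau\asymp d^3,\qquad
V_P=8d(d+2)(d+3)+\varrho^2\tau=O(d^3).
$$
Choose $\delta=\mu_P/t_P=O(1/d)$ and $\eta=K/d^3$, and assume that $d\ge K$. Then $\eta\le d^{-2}$, and (B.8) gives
$$
\Lambda(P^2)\le(C_2-c_2K)\,d^3 ,
$$
where $C_2,c_2>0$ do not depend on $K$. Fix $K>C_2/c_2$, so that $\Lambda(P^2)<0$.

For a $b$-local $q$ with $b\le d$, (B.7) and (B.8) give
$$
\Lambda(q^2)\ge V_q\Bigl(1-24K\frac{b^3}{d^3}-C_3\frac bd\Bigr).
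$$
The right side is nonnegative when $b\le cd$, for a sufficiently small $c>0$. For such $b$, the functional $\Lambda$ is nonnegative on $\mathcal C_b$ and negative at $P^2$. Hence $P^2\notin\mathcal C_b$. ∎
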